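# DISSIPATION CONTINUATION MOVES A CAPTURED SHOCK IN O(log(1/h)) NEWTON STEPS FOR EULER FLOWS IN A DIVERGING DUCT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We count the Newton steps needed to compute a steady flow with a captured shock on a mesh of size $h$. The model is the quasi-one-dimensional Euler system in a diverging duct with supersonic inflow. Two kinds of first-order scheme are covered: Osher's scheme for sufficiently weak shocks, and characteristic-based schemes with a sufficiently large fixed dissipation coefficient for shocks of any strength. Starting from the discrete solution for one outflow state, continuation in the dissipation reaches the region of quadratic convergence for another outflow state in $O(\log(1/h))$ steps. Linear solves with a relative residual of order $h^2$ preserve this count. If instead the dissipation is fixed and the shock must move a fixed distance upstream, order $1/h$ steps are necessary for every choice of backtracking and local time steps, assuming exact linear solves and bounded iterates.

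KEY WORDS Newton's method; Euler equations; shock capturing; artificial dissipation; continuation; complexity

## 1. INTRODUCTION

Steady compressible flows are often computed by Newton's method, safeguarded by implicit time stepping and a line search. Choquet and Erhel [1], building on Brown [2], determined how accurately a restarted matrix-free GMRES must solve the Newton equations. Their convergence theorem concerns a neighbourhood of the solution, whose dependence on the mesh is not studied. Reaching this neighbourhood is a large part of the work: in their supersonic test with Osher's scheme, the stationary Newton iteration starts only after 1000 explicit steps. We ask how many Newton steps this phase requires as the mesh is refined.

The general theories of backtracking [3] and pseudo-transient continuation [4] concern a fixed system. The mesh-independence principle [5] requires a smooth limiting problem, which excludes captured shocks. In computations, shocks move slowly under Newton's method, and a temporary increase of the dissipation is an effective remedy (see References 6–8). We know of no published bound on the number of steps of this remedy for a system of conservation laws. The nearest quantitative results concern scalar Hamilton–Jacobi equations, which obey a comparison principle. References 9 and 10 give sufficient iteration counts of order at least $1/h$, and Reference 11 studies a smoothed Newton iteration at small viscosity.

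Here we prove an exponential gap between the two strategies for the Euler system in a duct. Let $s$ be the shock position and $\nu$ the width of the numerical shock layer. We show that the Jacobian has a uniformly bounded inverse in a suitable norm. As a consequence, Newton's method follows a path in the $(s,\nu)$ half-plane at a cost proportional to its length in the hyperbolic metric $(|ds|+|d\nu|)/\nu$. The horizontal path at $\nu\sim h$ has length of order $1/h$, and no time step strategy improves on this order for an upstream displacement. A path which first raises $\nu$ has length of order $\log(1/h)$. The duct problem could of course be solved by shock fitting; our subject is the behaviour of the shock-capturing solver.

Several ingredients have precedents. Liu [12] explained the stabilizing role of a diverging duct. Matched approximations of viscous shocks appear in Reference 13, discrete shock profiles in References 14–16, and phase conditions for connecting orbits in Reference 17. Counting continuation steps by length in a condition metric is an idea of Shub [18].

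Section 2 gives the scheme, the algorithm and the main theorem. Section 3 proves both bounds for general hyperbolic systems, under a mesh-independent assumption on discrete profiles. Section 4 verifies this assumption for the Euler equations, and Section 5 concludes.

We write $\Delta e_j=e_{j+1}-e_j$ and, for a positive weight $\omega$, $\|e\|_\omega=\sup_j|e_j|/\omega_j$. Positive constants $c,C$ and the constants in $O(\cdot)$ do not depend on $h$, $s$ or $\nu$.

## 2. NUMERICAL METHOD

### 2.1. Equations and numerical schemes

The duct has a smooth cross-section $S>0$ with $S'>0$ on $[0,1]$. Let $u$ be the velocity, and let $\rho,E,p$ be the density, total energy and pressure multiplied by $S$. With $U=(\rho,\rho u,E)^{\mathrm T}$, the steady equations are

$$f(U)_x=g(x,U),\qquad f=(\rho u,\ \rho u^2+p,\ (E+p)u)^{\mathrm T},\qquad g=\frac{S'}{S}(0,p,0)^{\mathrm T}.\tag{1}$$

Here $p=(\gamma-1)(E-\rho u^2/2)=\rho T$ and $\gamma>1$. We consider states with $\rho,T,u>0$. The matrix $A=f'$ has eigenvalues $\lambda_1<\lambda_2<\lambda_3$, with $\lambda_2=u>0$. Its right and left eigenvectors satisfy $l_qr_q=1$, and we normalize $\nabla\lambda_1\cdot r_1=1$.

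Fix a supersonic inflow state $U_{\rm in}$ and an interval $[s_0,s_1]\subset(0,1)$. For each $s$ in this interval, the area–Mach number relation and the normal shock relations give an exact flow $\bar U$ with a shock at $x=s$. It is strictly supersonic on the left and strictly subsonic on the right. Its shock states $U_-,U_+$ satisfy $f(U_-)=f(U_+)$. We set $U_{\rm out}(s)=\bar U(1)$.

Let $h=1/(N+1)$ and $x_j=jh$. The discrete equations, for $j=1,\dots,N$, are

$$R_j(U):=H_j-H_{j-1}-hg(x_j,U_j)=0,\qquad H_j=\Phi(U_j,U_{j+1})-\kappa\Delta U_j,\tag{2}$$

with $H_0=f(U_{\rm in})$ and $U_{N+1}=U_{\rm out}(s)$. Thus $s$ enters only through the outflow state. The number $\kappa\ge0$ is the added dissipation.

*Definition 1*

A flux $\Phi$ is *characteristic-based* if it has a locally Lipschitz derivative near the diagonal, $\Phi(U,U)=f(U)$, and, at the states of the exact flows,

$$l_q\,\partial_1\Phi(U,U)=a_q^+l_q,\qquad l_q\,\partial_2\Phi(U,U)=-a_q^-l_q,\qquad a_q^\pm\ge0 .$$

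Then $a_q^+-a_q^-=\lambda_q$. One example is the Lax–Friedrichs flux with a coefficient exceeding the wave speeds. Another is Osher's flux [16]. It joins $U$ to $U'$ by integral curves of the three fields, taken in a fixed order. If the piece tangent to $r_1$ runs from $W$ to $W'$ and is parametrized by $\sigma=\lambda_1$, then near the diagonal

$$\Phi(U,U')=f(U)+\int_{\lambda_1(W)}^{\lambda_1(W')}\min(\sigma,0)\,r_1\,d\sigma .\tag{3}$$

The scheme we wish to solve has $\kappa=\kappa_0$, independent of $h$. For $\kappa\ge\kappa_0$ we put

$$\nu=(1+\kappa)h,\qquad \tau=h/\nu,\qquad \nu_h=(1+\kappa_0)h,\qquad w_j=\nu+\Bigl(1+\frac{|x_j-s|}{\nu}\Bigr)^{-2}.$$

The norm $\|\cdot\|_w$ always uses the current parameters $(s,\nu)$. It allows errors of order one in the layer and of order $\nu$ far from it.

### 2.2. Continuation in the dissipation

*Algorithm. Newton with dissipation continuation*

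```
* U approximates the solution for (s', ν_h); the target is (s, ν_h);
* ν_0, α and δ_* are constants independent of h;
ν_1 := min(ν_0, max(ν_h, |s - s'|));
path := polygon (s', ν_h), (s', ν_1), (s, ν_1), (s, ν_h);
until the end of the path do
   advance along the path by αν, or to the next corner if it is nearer;
   find d with ||R(U) + R'(U)d||_2 ≤ δ_* h² ||R(U)||_2;
   U := U + d;
enddo
until convergence do
   take the same Newton step with the parameters fixed;
enddo
```

*Remark 1*

The step $d$ may come from restarted matrix-free GMRES. In the notation of Reference 1 (proof of Proposition 5), the true linear residual is at most $\rho_m+\|\sigma_0\|+\|\Sigma_m\|\|y_m\|$, so it suffices that this quantity meet the tolerance. An exact step is a block tridiagonal solve and costs $O(N)$ operations.

We compare the algorithm with the usual iteration at fixed $\kappa=\kappa_0$:

$$(D^i+R'(U^i))d^i=-R(U^i),\qquad U^{i+1}=U^i+\mu_id^i,\qquad 0\le\mu_i\le1.\tag{4}$$

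The matrix $D^i$ multiplies the unknowns at each node by an arbitrary non-negative scalar. This includes Newton's method, backtracking, and linearized backward Euler steps with any local time steps. The outflow state may also be changed at every step.

*Theorem 1*

There is $M_*(\gamma)>1$ with the following property. Assume either of the two conditions below.

(a) $\Phi$ is Osher's flux, $\kappa_0=0$, and the Mach number ahead of the shock is at most $M_*$ for all $s\in[s_0,s_1]$.

(b) $\Phi$ is characteristic-based, and $\kappa_0$ exceeds a threshold depending only on $\Phi$ and the family of exact flows. The shocks may have any strength.

Then there are $\nu_0,\alpha,\delta_*,C>0$ such that the following statements hold for all sufficiently small $h$.

(i) Equations (2) have a $C^1$ family of solutions $U(s,\nu)$ on $[s_0,s_1]\times[\nu_h,\nu_0]$, with $|U_j(s,\nu)-\bar U(x_j)|\le Cw_j$.

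(ii) If initially $\|U-U(s',\nu_h)\|_w\le\delta_*$, the first loop ends after at most

$$C\log\bigl(2+|s-s'|/h\bigr)$$

steps, with $\|U-U(s,\nu_h)\|_w\le\delta_*$. Each further step divides this error by at least three. With exact solves, convergence is quadratic with constant $C$. The descent from $(s,\nu_0)$ to $(s,\nu_h)$ can also be started from any $U$ with $\|U-U(s,\nu_0)\|_\infty\le\delta_*\nu_0$, and takes at most $C\log(1/h)$ steps.

(iii) Let $s<s'$ and $U^0=U(s',\nu_h)$. Every sequence (4) with $\|U^i\|_\infty\le B$ satisfies

$$\|U^i-U(s,\nu_h)\|_\infty\ge c\qquad\text{for}\quad i\le c\,(s'-s)/h-3,$$

where $c>0$ may depend on $B$, but not on $h$, $D^i$ or $\mu_i$.

## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions

In this section, $f(U)_x=g(x,U)$ is any smooth strictly hyperbolic system of $n$ equations with $\lambda_2>0$. We make three assumptions.

**(A1)** The exact flows have a common inflow state and one stationary shock at $s\in[s_0,s_1]$. They are smooth in $(x,s)$ up to the shock from either side. We have $\lambda_1>0$ on the left and $\lambda_1<0$ on the right, endpoints included. The flux is characteristic-based.

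Let $\Theta'=g_UA^{-1}\Theta$ along $\bar U$ on $[s,1]$, with $\Theta(s)=I$. Put $\psi=l_1(U_{\rm out})\Theta(1)$ and $[g]=g(s,U_+)-g(s,U_-)$. The next assumption says that moving the shock changes the incoming characteristic variable at the outflow.

**(A2)** $\psi[g]\ne0$ for every $s$.

**(A3)** There are $M,\eta_0>0$, a continuous row vector $\varphi(s)$, a continuous scalar $\varphi_0(s)$, and sequences $(P_j)_{j\in\mathbb Z}$ whose terms depend continuously on $s$, $\kappa\ge\kappa_0$ and $\xi\in\mathbb R$. The pairs $(P_j,P_{j+1})$ lie in a fixed compact subset of the open set where $\Phi'$ is locally Lipschitz. Put $y_j=\tau(j-\xi)$, and let $\pi e$ be the value at $\xi$ of the piecewise linear interpolant of $j\mapsto\varphi e_j$. We require:

* (P1) $\Phi(P_j,P_{j+1})-\kappa\Delta P_j=f(U_-)$, and $|P_j-U_\pm|\le Me^{-\eta_0|y_j|}$ for $\pm y_j\ge0$.
* (P2) $\pi P=\varphi_0$, and $\varphi\Delta P_j\ge\tau/M$ whenever $j\le\xi\le j+1$.
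* (P3) If $L_P$ is the linearization of the equation in (P1), then $e\mapsto(L_Pe,\pi e)$ maps $\ell^\infty$ bijectively onto $\ell^\infty\times\mathbb R$, and its inverse has norm at most $M$.
* (P4) The bounded solution of $L_PZ=0$, $\pi Z=1$ satisfies $\bigl|\tau\sum_j\psi\,g_U(s,P_j)Z_j\bigr|\ge1/M$.

None of these assumptions involves $h$.

*Theorem 2*

Under (A1)–(A3), conclusions (i)–(iii) of Theorem 1 hold.

### 3.2. A uniform bound on the inverse Jacobian

Newton's method is unchanged if $R$ is replaced by its partial sums

$$F_j=H_j-f(U_{\rm in})-h\sum_{k\le j}g(x_k,U_k),\qquad 1\le j\le N.$$

Their derivative with respect to $U_1,\dots,U_{N+1}$ is

$$(Je)_j=(Le)_j-h\sum_{k\le j}G_ke_k,\qquad (Le)_j=(A_j^++\kappa)e_j+(A_j^--\kappa)e_{j+1}.$$

Here $A_j^+=\partial_1\Phi(U_j,U_{j+1})$, $A_j^-=\partial_2\Phi(U_j,U_{j+1})$ and $G_k=g_U(x_k,U_k)$. The dissipation is linear, $w_{j+1}\le4w_j$, and $h\sum_kw_k\le C\nu\le Cw_j$. Hence, on the compact sets of states used below,

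$$\|(J(U)-J(U'))e\|_\omega\le C\|U-U'\|_\infty\|e\|_\omega\qquad\text{for }\omega=1\text{ and }\omega=w.\tag{5}$$

*Proposition 1*

For sufficiently small $\nu_0$ there is a family $U(s,\nu)$ as in (i). At each of its members,

$$\|e\|_w\le C\|Je\|_w\quad\text{if }e_{N+1}=0,\qquad\qquad \|\partial_sU\|_w+\|\partial_\nu U\|_w\le C/\nu.\tag{6}$$

The proof rests on two lemmas. The first shows that the problem is well conditioned if the layer is pinned and one outflow condition is released. The second computes the response of the released condition.

We begin with some preparations. Call a weight *slow* if $|\log(\omega_{j+1}/\omega_j)|\le3\eta\tau$. The coefficients of $L$ are $O(1/\tau)$, so conjugation by a slow weight changes $L$ by $O(\eta)$ in the maximum norm. It also changes $\pi$ by $O(\eta)$, once the weight is normalized at $\lfloor\xi\rfloor$. Uniform bounds on the inverse of $(L,\pi)$ therefore extend to slow weights when $\eta$ is small. In particular, (P3) gives $|Z_j|\le Ce^{-\eta|y_j|}$.

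Let $\xi=(s+\theta\nu)/h$ with $|\theta|\le K$, so that $y_j=(x_j-s)/\nu-\theta$. The number $K$ will be fixed in terms of constants $C_0$ that do not depend on $K$. Other constants may depend on $K$, and $\nu_0$ is chosen last.

Put $Y(x)=\bar U(x)-U_\pm$, with the sign of $x-s$. This function is Lipschitz and vanishes at $s$. Define

$$\hat U_j=P_j+Y(x_j)-(P_{N+1}-U_+).$$

The last term is a constant of size $O(e^{-c/\nu})$, and it ensures that $\hat U_{N+1}=U_{\rm out}$.

Add $Y(x_j)$ to both arguments of $\Phi$, first at $(P_j,P_{j+1})$ and then at $(U_\pm,U_\pm)$. Since $\Phi'$ is Lipschitz, the two increments differ by at most $C|x_j-s|e^{-\eta_0|y_j|}\le C\nu$. Also $\kappa\Delta Y=O(\nu)$. By (P1), it follows that $H_j(\hat U)=f(\bar U(x_j))+O(\nu)$. Since $h\sum_j|\hat U_j-\bar U(x_j)|=O(\nu)$, the integrated differential equation gives

$$\|F(\hat U)\|_\infty+|\pi\hat U-\varphi_0|\le C\nu.\tag{7}$$

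Away from the layer we use the variables $z_j^q=l_q(\bar U(x_j))e_j$. If $x_j,x_{j+1}$ lie on the same side of $s$, and $U_j,U_{j+1}$ are within $\delta$ of $\bar U(x_j)$, then

$$l_q(Le)_j=(a_q^++\kappa)z_j^q-(a_q^-+\kappa)z_{j+1}^q+O\bigl((\delta+\nu)(|e_j|+|e_{j+1}|)\bigr),\tag{8}$$

with coefficients evaluated at $\bar U(x_j)$. Finally, let $X$ be the space of sequences $(e_1,\dots,e_{N+1})$ with $e_{N+1}$ parallel to $r_1(U_{\rm out})$.

*Lemma 1*

There is $\delta>0$ such that, if $\|U-\hat U\|_\infty\le\delta$, then $(J,\pi)$ is invertible on $X$ and

$$\|e\|_\omega\le C(\|Je\|_\omega+|\pi e|)\qquad\text{for }e\in X,\quad \omega=1\text{ or }w.$$

*Proof.* We first prove the estimate for $L$ and $\omega=1$. Let $\zeta=\max_{j,q}|z_j^q|$, which is comparable to $\|e\|_\infty$. Suppose that $\zeta>0$ is attained at $(j,q)$. Take a large $Q>K+2$.

If $|y_j|\ge Q$ and $\lambda_q>0$, then $j\le N$, because $z_{N+1}^q=0$ for $q\ge2$. We use (8) in row $j$. If $|y_j|\ge Q$ and $\lambda_q<0$, the node is downstream and we use row $j-1$. In both cases

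$$c\zeta\le C\|Le\|_\infty+C(\delta+\nu+e^{-\eta_0Q})\zeta .$$

If $|y_j|<Q$, take a cut-off $\chi(y)$ equal to one for $|y|\le Q$, zero for $|y|\ge2Q$, and linear in between. Its commutator with $L_P$ is $O(1/Q)$. Applying (P3) to $\chi e$ gives

$$c\zeta\le\|\chi e\|_\infty\le C(\|Le\|_\infty+|\pi e|)+C(\delta+\nu Q+1/Q)\zeta .$$

Choose $Q$ large, and then $\delta$ and $\nu_0$ small. The last terms are absorbed, which proves the estimate for $L$. It extends to slow weights for a fixed small $\eta$.

To include the sum in $J$, use the weights

$$\omega_j=e^{\Lambda x_j}\qquad\text{or}\qquad \omega_j=e^{\Lambda x_j}\bigl(\Lambda\nu+(1+\eta|x_j-s|/\nu)^{-2}\bigr).$$

They are slow if $\Lambda\nu\le\eta$, and they satisfy $h\sum_{k\le j}\omega_k\le(C/(\eta\Lambda)+h)\omega_j$. The sum is absorbed for large fixed $\Lambda$. These weights are then uniformly equivalent to $1$ and $w$. Invertibility follows since $\dim X=nN+1$. □

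Let $I=\{j:|x_j-s|\le\sqrt\nu\}$. A bar on a coefficient or an operator means evaluation at $\bar U(x_j)$, in both arguments of $\Phi$.

*Lemma 2*

Let $m\in\mathbb R^n$ with $|m|\le B$, and let $|e_j|\le B\nu$ whenever $|x_j-s|\ge\sqrt\nu/2$. Suppose that, for $j\notin I$ with $j\le N$,

$$|(\bar Le)_j-W_j|\le b\nu,\qquad W_j:=\nu m\,\mathbf 1_{x_j>s}+h\sum_{k\le j,\ k\notin I}\bar G_ke_k .$$

Then, with $\lambda_1,l_1$ evaluated at $U_{\rm out}$,

$$\bigl|\lambda_1l_1e_{N+1}/\nu-\psi m\bigr|\le C_0(b+B\sqrt\nu).$$

*Proof.* The constants in this proof depend only on the exact flows and on $\Phi$. For $j\notin I$,

$$e_j=\bar A_j^{-1}W_j-\bar A_j^{-1}(\bar A_j^--\kappa)\Delta e_j+O(b\nu).$$

Substitute this in the definition of $W$. On either side of the shock, the matrix $\bar G\bar A^{-1}(\bar A^--\kappa)$ has norm and Lipschitz constant $O(1/\tau)$. Summation by parts bounds the contribution of $\Delta e$ by $C_0(h/\tau)B\nu=C_0B\nu^2$. Thus

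$$W_j=\nu m\,\mathbf 1_{x_j>s}+h\sum_{k\le j,\ k\notin I}\bar G_k\bar A_k^{-1}W_k+O(b\nu+B\nu^2).$$

The sequence equal to zero upstream and to $\nu\Theta(x_j)m$ downstream satisfies the same relation with error $O(B\nu^{3/2})$. The discrete Gronwall inequality gives

$$W_N=\nu\Theta(1)m+O(b\nu+B\nu^{3/2}).$$

For $x_j\ge1-\sqrt\nu$ we have $W_j=W_N+O(B\nu^{3/2})$. By (8), the numbers $v_j=z_j^1-l_1W_N/\lambda_1$ satisfy

$$(a_1^-+\kappa)v_{j+1}=(a_1^++\kappa)v_j+O(b\nu+B\nu^{3/2})$$

on this interval, where $a_1^--a_1^+\ge c$. This recurrence contracts by a factor at most $1-c\tau$ per node, and there are about $\sqrt\nu/h$ nodes. Hence

$$|v_{N+1}|\le C_0\bigl(B\nu e^{-c/\sqrt\nu}+b\nu+B\nu^{3/2}\bigr),$$

which gives the result. □

*Proof of Proposition 1.*

1\. *The pinned problem.* By (5), (7), Lemma 1 and the contraction principle, the equations $F(U)=0$, $\pi U=\varphi_0$ have a solution $U^\theta\in\hat U+X$ with

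$$\|U^\theta-\hat U\|_\infty\le C\nu .$$

It is unique in a ball of fixed radius about $\hat U$, and it is continuous in $(s,\nu,\theta)$. In particular $|U_j^\theta-\bar U(x_j)|\le Cw_j$. Subtracting the equations for $U^\theta$ and $\hat U$ gives $\kappa\Delta(U^\theta-\hat U)=O(\nu)$. Similarly, (P1) gives $(1+\kappa)|\Delta P_j|\le Ce^{-\eta_0|y_j|}$. Therefore

$$|\Delta U_j^\theta-\Delta P_j|\le C\tau\nu,\qquad |\Delta U_j^\theta|\le C\tau w_j.\tag{9}$$

Write $U^\theta_{N+1}=U_{\rm out}+\beta r_1$. We obtain a solution of (2) when $\beta=0$.

2\. *Existence.* Apply Lemma 2 to $e_j=U_j^\theta-\bar U(x_j)$, with

$$m=\tau\sum_{k\in I}\bigl(g(x_k,U_k^\theta)-g(x_k,\bar U(x_k))\bigr).$$

Outside $I$, consistency gives $|F_j(\bar U)|\le C_0\nu$, and the linearization errors are $O(\nu^2)$. We may thus take $b=C_0+C\nu$.

The summand in $m$ equals $g(s,P_k)-g(s,U_\pm)$, with the sign of $x_k-s$, up to $O(\nu+|x_k-s|e^{-\eta_0|y_k|})$. These errors contribute $O(\sqrt\nu)$. Replacing $P_k$ by $U_{\operatorname{sign}y_k}$ changes $m$ by at most $C_0$. The remaining sum counts the nodes between $s$ and $s+\theta\nu$. Hence $|m+\theta[g]|\le C_0+C\sqrt\nu$, and Lemma 2 gives

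$$\bigl|\lambda_1\beta/\nu+\theta\,\psi[g]\bigr|\le C_0+C\sqrt\nu .$$

Fix $K$ with $K\min_s|\psi[g]|>C_0+1$. For small $\nu_0$, the values of $\beta$ at $\theta=\pm K$ have strictly opposite signs. So $\beta$ vanishes in $(-K,K)$.

3\. *The inverse.* Evaluate $J$ at $U^\theta$, and let $\tilde Z\in X$ solve $J\tilde Z=0$, $\pi\tilde Z=1$. The coefficients of $L-L_P$ are $O(\nu+|x_j-s|)$, and $h\sum_j|Z_j|=O(\nu)$. The sequence $Z_j-Z_{N+1}$ belongs to $X$ and therefore solves the same equations up to $O(\nu)$. Lemma 1 gives

$$\|\tilde Z-Z\|_\infty\le C\nu,\qquad \|\tilde Z\|_w\le C .$$

Apply Lemma 2 to $\tilde Z$, with $b=O(\nu)$ and

$$m=\tau\sum_{k\in I}G_k\tilde Z_k=\tau\sum_{k\in\mathbb Z}g_U(s,P_k)Z_k+O(\sqrt\nu).$$

By (P4), $|\tilde Z_{N+1}|\ge c\nu$.

Now let $e_{N+1}=0$, and write $e=e'+(\pi e)\tilde Z$. Then $\pi e'=0$ and $Je'=Je$, so $\|e'\|_w\le C\|Je\|_w$ by Lemma 1. Since $w_{N+1}\le C\nu$,

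$$c\nu|\pi e|\le|e'_{N+1}|\le C\nu\|Je\|_w .$$

This proves the first estimate in (6).

4\. *A global branch.* Fix $h$. Let $\mathcal S$ be the set of triples $(s,\nu,U^\theta)$ with $|\theta|\le K$ and $\beta=0$. It is compact, and it projects onto the parameter rectangle. By step 3, the solutions of (2) near any point of $\mathcal S$ form a $C^1$ graph over the parameters.

This graph lies locally in $\mathcal S$. Indeed, $|\theta|<K$, and by (P2) and (9) the interpolant of $\varphi U^\theta$ crosses $\varphi_0$ strictly at $\xi$. A nearby solution has a nearby crossing. By the uniqueness in step 1, it is the pinned solution for that crossing.

The projection of $\mathcal S$ is thus a local homeomorphism from a compact space, hence a covering of the rectangle. It has a continuous section $U(s,\nu)$, which is $C^1$.

5\. *Derivatives.* We have $\partial_\nu F_j=-\Delta U_j/h=O(w_j/\nu)$ by (9). Step 3 then bounds $\partial_\nu U$. Next let $v$ be the constant sequence $U_{\rm out}'(s)$. The sequence $\partial_sU-v$ vanishes at $N+1$, and $J(\partial_sU-v)=-Jv=O(1)$. Since $w_j\ge\nu$, step 3 bounds $\partial_sU$ as well. □

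### 3.3. Convergence of the continuation

*Proof of Theorem 2, parts (i) and (ii).* Part (i) is contained in Proposition 1.

Consider one step at fixed parameters, with a small error $e=U-U(s,\nu)$. We have

$$\|R(U)\|_2\le Ch^{-1/2}(1+\kappa)\|e\|_\infty\le C\nu h^{-3/2}\|e\|_w .$$

The partial sums of any vector $v$ have $w$-norm at most $\nu^{-1}h^{-1/2}\|v\|_2$. The permitted linear residual therefore contributes at most $C\delta_*\|e\|_w$ to the Newton equation for $F$. By (5) and (6), the inverse Jacobian is uniformly bounded in a $w$-ball of fixed radius. In this ball the new error satisfies

$$\|e_{\rm new}\|_w\le C_1(\|e\|_w+\delta_*)\|e\|_w,\tag{10}$$

and the term $\delta_*$ is absent for an exact solve. Choose $\delta_*\le1/(12C_1)$ such that $3\delta_*$ is less than this radius.

If the parameters move by at most $\alpha\nu$, each weight changes by a factor at most $((1+\alpha)/(1-\alpha))^2$. This is less than two for $\alpha\le1/6$. By (6), the solution moves by at most $C\alpha$ in the new norm. An error at most $\delta_*$ thus becomes at most $2\delta_*+C\alpha\le3\delta_*$ for small $\alpha$. By (10), one Newton step restores the bound $\delta_*$.

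The vertical legs take $O(1+\log(\nu_1/\nu_h))$ steps. The horizontal leg takes at most $1+|s-s'|/(\alpha\nu_1)=O(1)$ steps. The final rates follow from (10), and the last assertion of (ii) follows from $w_j\ge\nu_0$ at $\nu=\nu_0$. □

The same proof applies to any path in the rectangle. The horizontal path at $\nu_h$ costs $O(1+|s-s'|/h)$ steps of the form (4). The order of the next bound is therefore attained.

### 3.4. Lower bound at fixed dissipation

*Proof of Theorem 2, part (iii).* Put $j_i=\lfloor s'/h\rfloor-(i+1)Q$, with $Q$ a large integer. We show by induction that, for suitable $\eta,\delta>0$ and as long as $j_i\ge1$,

$$|U_j^i-U_j^0|\le\delta e^{-\eta(j_i-j)}\qquad(j\le j_i).\tag{11}$$

This is trivial for $i=0$. By (i), for large $Q$ and small $h$, the states $U_j^0$ with $j\le j_0$ are within $\delta$ of the exact supersonic flow.

Assume (11). For $j<j_i$ we have $R_j(U^0)=0$, so $|R_j(U^i)|\le C\delta e^{-\eta(j_i-j)}$. Let $z_j^q$ be the characteristic components of $v=\mu_id^i$. For $1<j<j_i$, the corresponding component of row $j$ of $(D^i+R')v$ is

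$$(D_j^i+a_q^++a_q^-+2\kappa_0)z_j^q-(a_q^++\kappa_0)z_{j-1}^q-(a_q^-+\kappa_0)z_{j+1}^q,$$

up to $O\bigl((\delta+h)\max_{|k-j|\le1}|v_k|\bigr)$. For $j=1$ it is $(D_1^i+a_q^++\kappa_0)z_1^q-(a_q^-+\kappa_0)z_2^q$, with the same error.

All $\lambda_q$ are positive here. For a small fixed $\eta$, both

$$(a_q^++\kappa_0)(1-e^{-\eta})-(a_q^-+\kappa_0)(e^\eta-1)=\lambda_q\eta+O(\eta^2)$$

and $(a_q^++\kappa_0)-(a_q^-+\kappa_0)e^\eta$ are at least $c\eta$.

Let $\zeta=\max_{j\le j_i,\,q}|z_j^q|e^{\eta(j_i-j)}$. If the maximum is attained at $j_i$, then $\zeta\le CB$. Otherwise the row where it is attained gives, since $D_j^i\ge0$,

$$c\eta\zeta\le C\delta+C(\delta+h)\zeta .$$

For small $\delta$ and $h$, $\zeta$ is bounded in both cases, independently of $i$ and $Q$. Hence $|U_j^{i+1}-U_j^0|\le C_Be^{-\eta(j_i-j)}$. Taking $C_Be^{-\eta Q}\le\delta$ completes the induction.

If $i\le(s'-s)/(Qh)-3$, then $x_{j_i}\ge s+Qh$. At this node, $U^i$ is within $2\delta$ of an exact supersonic state. By (i), $U(s,\nu_h)$ is within $\delta$ of an exact subsonic state. These two compact sets of states are disjoint, and we may assume that their distance is at least $4\delta$. The error is then at least $\delta$. □

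## 4. DISCRETE SHOCK PROFILES

It remains to verify (A2) and (A3) for (1). Only the second row of $g_U$ is non-zero, so $\Theta(1)$ maps $(0,1,0)^{\mathrm T}$ to a positive multiple of itself. The covector $l_1$ is proportional to $dp-\rho\sqrt{\gamma T}\,du$, whose second component is $-(\gamma-1)u-\sqrt{\gamma T}\ne0$. Thus the second component of $\psi$ is non-zero. Since $S'>0$ and the pressure jumps across the shock, (A2) holds. Moreover, (P4) reduces to

$$\Bigl|\tau\sum_j\nabla p(P_j)\cdot Z_j\Bigr|\ge c.\tag{12}$$

Both constructions below correct an approximate profile.

*Lemma 3*

Let $P^0$ be a continuous family with the compactness and decay required in (A3), and let its linearization satisfy (P3), with kernel element $Z^0$. Suppose that it satisfies the profile equation with error at most $be^{-\eta|y_j|}$, and that $|\pi P^0-\varphi_0|\le b$. If $\eta$ and $b$ are small enough, there is a continuous family $P$ satisfying (P1), (P3) and $\pi P=\varphi_0$, with

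$$|P_j-P_j^0|+|Z_j-Z_j^0|\le Cbe^{-\eta|y_j|},\qquad |\Delta(P-P^0)_j|\le Cb\tau .$$

*Proof.* The weight $e^{-\eta|y_j|}$ is slow, so the inverse in (P3) is bounded in this weighted norm. The derivative of the profile equation is Lipschitz uniformly in $\kappa$. The contraction principle gives $P$, and a Neumann series gives (P3) and the bound on $Z$. Subtracting the two profile equations gives $\kappa\Delta(P-P^0)=O(b)$, hence the last bound. The solution is unique in a fixed ball of $\ell^\infty$ about $P^0$. Continuity follows by taking termwise convergent subsequences. □

### 4.1. Shocks of arbitrary strength

The following lemma is of classical type (see References 19 and 20). We include a proof for the dissipation used here.

*Lemma 4*

For each $s$, the equation $V'=f(V)-f(U_-)$ has a solution with $\rho,T,u>0$ and $V(\pm\infty)=U_\pm$. It can be chosen continuous in $s$, with uniform exponential convergence at both ends.

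*Proof.* Write $f(U_-)=m(1,b_1,b_2)^{\mathrm T}$, with $m>0$. The entropy $\mathcal E=\rho\log\rho-\rho\log T/(\gamma-1)$ has a positive definite Hessian in $U$. The function $\Psi=\rho u-\nabla\mathcal E\cdot f(U_-)$ satisfies $\nabla\Psi=\mathcal E''(f-f(U_-))$. It therefore increases strictly along non-constant orbits.

Put $k(u)=u^2/2-b_1u+b_2$. Its minimum is $T_-\bigl(1/(\gamma-1)-T_-/(2u_-^2)\bigr)$, which is positive because $u_-^2>\gamma T_-$. With $\chi(t)=t-1-\log t$, direct substitution gives

$$\frac\Psi m=\chi\Bigl(\frac{\rho u}m\Bigr)+\frac1{\gamma-1}\chi\Bigl(\frac{(\gamma-1)k(u)}T\Bigr)+\sigma(u)+\text{const},$$

where

$$\sigma(u)=\log u+\frac{\log k(u)}{\gamma-1},\qquad \sigma'(u)=\frac{(\gamma+1)(u-u_+)(u-u_-)}{2(\gamma-1)\,u\,k(u)}.$$

Since $\sigma\to\infty$ as $u\to\infty$, the set $\Gamma=\{u\ge u_+,\ \Psi\le\Psi(U_+)\}$ is compact in the state space. It meets $\{u=u_+\}$ only at $U_+$, and its only equilibria are $U_\pm$.

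The stable manifold of $U_+$ is a curve tangent to $r_1$, and $\nabla u\cdot r_1\ne0$. One of its branches thus lies in $\Gamma$ near $U_+$, with $\Psi<\Psi(U_+)$. Followed backwards, it cannot leave $\Gamma$. By LaSalle's principle it tends to $U_-$.

Normalize $V$ so that $\Psi(V(0))$ is the mean of $\Psi(U_-)$ and $\Psi(U_+)$. The remaining assertions follow from continuous dependence of the stable manifold and from the fact that $U_-$ is a hyperbolic source. □

*Proposition 2*

For any characteristic-based flux, (A3) holds if $\kappa_0$ is large enough.

*Proof.* Take $P_j^0=V(y_j)$, $\varphi=V'(0)^{\mathrm T}$ and $\varphi_0=\varphi V(0)$. The errors in Lemma 3 have $b=O(\tau)$. We check (P3) for $P^0$ and small $\tau$.

If there were no uniform a priori bound, we could find $\tau\to0$, convergent values of $s$, and sequences with $\|e\|_\infty=1$ and $(L_{P^0}e,\pi e)\to0$. Use the eigenvectors at $U_\pm$ in the first part of the proof of Lemma 1, with near-maxima in place of maxima. This shows that $|e_j|\ge c$ at some node in a fixed interval $|y_j|\le Q$. The equation gives $\Delta e=O(\tau)$. A subsequence of the interpolants therefore converges locally uniformly to a bounded non-zero solution of

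$$e'=A(V)e,\qquad \varphi e(0)=0 .$$

The matrix $A(U_+)$ has one negative eigenvalue and two positive ones, so every bounded solution is a multiple of $V'$. This contradicts $\varphi V'(0)>0$.

For surjectivity, fix $\tau$. The operator $L_{P^0}$ is a compact perturbation of the operator with coefficients frozen at $U_+$ for $j\ge0$ and at $U_-$ for $j<0$. By the scalar recurrences (8), the frozen equation has a one-parameter family of bounded solutions on $j\ge0$ for any bounded right-hand side. Each extends uniquely and boundedly to $j<0$. Thus $L_{P^0}$ has Fredholm index one. The injective operator $(L_{P^0},\pi)$ has index zero and is invertible.

Lemma 3 now gives (P1) and (P3). At the crossing, $\varphi\Delta P_j=\tau|V'(0)|^2+O(\tau^2)$, which gives (P2). The same limiting argument shows that $Z$ tends to $V'/|V'(0)|^2$. By uniform exponential decay,

$$\tau\sum_jg_U(s,P_j)Z_j\longrightarrow[g]/|V'(0)|^2$$

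uniformly in $s$ and $\xi$. Hence (P4) follows from (A2). □

### 4.2. Osher's scheme without added dissipation

*Proposition 3*

Under condition (a) of Theorem 1, (A3) holds with $\kappa_0=0$.

*Proof.* A change of units normalizes the density and sound speed of $U_-$, and only rescales $\kappa$. The smallness conditions below therefore depend only on $\gamma$.

1\. *Scaling.* Write $U_\mp=U_m\pm\varepsilon r_\varepsilon$, with $U_m=(U_-+U_+)/2$ and $l_1(U_m)r_\varepsilon=1$. Expanding $f(U_-)=f(U_+)$ about $U_m$ gives

$$\lambda_1(U_m)=O(\varepsilon^2),\qquad r_\varepsilon=r_1(U_m)+O(\varepsilon^2).$$

Here $\varepsilon>0$, and $\varepsilon\to0$ as the Mach number tends to one. Set

$$P_j=U_m+\varepsilon v_jr_\varepsilon+\varepsilon^2\tilde v_j,\qquad \tilde v_j\in\operatorname{span}(r_2(U_m),r_3(U_m)),\qquad \kappa'=\kappa/\varepsilon .$$

On bounded sets of the new variables, the second and third waves in Osher's path have strength $O(\varepsilon^2)$. The limits of integration in (3) are therefore $\varepsilon v_j+O(\varepsilon^2)$ and $\varepsilon v_{j+1}+O(\varepsilon^2)$, with remainders bounded in $C^2$. Also $l_1f''(r_1,r_1)=\nabla\lambda_1\cdot r_1=1$. After division by $\varepsilon^2$, the profile equation becomes

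$$\tfrac12\bigl(\max(v_j,0)^2+\min(v_{j+1},0)^2-1\bigr)-\kappa'\Delta v_j=O(\varepsilon),\tag{13}$$

$$\operatorname{diag}(\lambda_2,\lambda_3)\,\tilde v_j+\tilde b\,(v_j^2-1)-\kappa\Delta\tilde v_j=O(\varepsilon),\tag{14}$$

where the eigenvalues and the vector $\tilde b$ are evaluated at $U_m$. The right-hand sides are independent of $\kappa$. They are $O(\varepsilon)$ in $C^1$ and have uniformly Lipschitz derivatives. They vanish at the constant states $(\pm1,0)$, which are exact solutions.

We first replace these right-hand sides by zero, and seek bounds uniform in $\kappa'\ge0$.

2\. *The scalar profile.* Write $\xi=i+t$, with $i\in\mathbb Z$ and $0\le t\le1$, and put $\sigma=t^2+(1-t)^2$. Let $d>0$ solve $\sigma d^2+2\kappa'd=1$. Set $v_i=td$ and $v_{i+1}=-(1-t)d$. These values lie in $[-1,1]$ and satisfy row $i$ of (13). Their interpolant vanishes at $\xi$, and

$$d\ge\frac1{2(1+\kappa')}.\tag{15}$$

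For $j<i$, let $v_j$ be the positive solution of (13). Then

$$(1-v_j)\bigl(\kappa'+\tfrac12(1+v_j)\bigr)=\kappa'(1-v_{j+1}),$$

and consequently

$$0\le1-v_j\le\Bigl(\frac{2\kappa'}{2\kappa'+1}\Bigr)^{i-j},\qquad (v_j+\kappa')^2\ge1+\kappa'^2.\tag{16}$$

Define $v_j<0$ for $j>i+1$ symmetrically. The choices $(i,1)$ and $(i+1,0)$ for $(i,t)$ give the same sequence, so the family is continuous in $(\kappa',\xi)$.

3\. *Its linearization.* The linearized equations, with right-hand sides $b_j$ and $b_*$, are

$$(\max(v_j,0)+\kappa')z_j-(\max(-v_{j+1},0)+\kappa')z_{j+1}=b_j,\qquad (1-t)z_i+tz_{i+1}=b_* .$$

Row $i$ and the last equation form a $2\times2$ system with determinant $\sigma d+\kappa'=(\sigma+\kappa'^2)^{1/2}$. Since $\sigma\ge1/2$, it bounds $z_i$ and $z_{i+1}$ by $C(|b_i|+|b_*|)$. For $j<i$,

$$z_j=\frac{\kappa'z_{j+1}+b_j}{v_j+\kappa'} .$$

By (16), each of the first $\lceil2\kappa'+1\rceil$ steps increases $|z|$ by at most $\|b\|_\infty(1+\kappa'^2)^{-1/2}$. After these steps $v_j\ge1/2$, so $|z_j|\le\max(|z_{j+1}|,2\|b\|_\infty)$. The right half-line is symmetric. Thus the solution exists, is unique and is uniformly bounded.

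For $b_j=0$ and $b_*=1$, the solution is non-negative, and $\max(z_i,z_{i+1})\ge1$. Each outward step multiplies it by at least $\kappa'/(1+\kappa')$. Hence

$$\sum_jz_j\ge1+\kappa'.\tag{17}$$

4\. *Return to the system.* Since $\lambda_2,\lambda_3>0$, the operator acting on $\tilde v$ in (14) is inverted by a geometric series, with a bound uniform in $\kappa\ge0$. Put $\tau'=1/(1+\kappa')$. As $\kappa\le\kappa'$, this bound also holds with the weight $e^{-\eta\tau'|j-\xi|}$ for small $\eta$. The reduced system thus has an exponentially decaying profile. Its linearization, with the phase condition, is triangular and has a uniformly bounded inverse.

The right-hand sides of (13) and (14) at this profile are $O(\varepsilon e^{-\eta\tau'|j-\xi|})$, and their derivatives are $O(\varepsilon)$. The proof of Lemma 3 applies in the scaled variables, with $\tau'$ in place of $\tau$ and $b=O(\varepsilon)$. Its bound on differences holds for the component $v$, whose dissipation coefficient is $\kappa'$.

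Define $\varphi,\varphi_0$ by $\varphi U-\varphi_0=-v$. For small $\varepsilon$, (15) gives $\varphi\Delta P_j\ge c\tau'$ at the crossing. Moreover, with $z$ as in (17),

$$\sum_j\nabla p(P_j)\cdot Z_j=-\varepsilon\,(\nabla p\cdot r_1)(U_m)\sum_jz_j+O\bigl(\varepsilon^2(1+\kappa')\bigr).$$

Since $\nabla p\cdot r_1\ne0$, this has modulus at least $c\varepsilon(1+\kappa')$. Finally, $\varepsilon\tau\le\tau'\le\tau$, and $\varepsilon$ is bounded below on $[s_0,s_1]$. Returning to the original variables gives (P1)–(P3) and (12). □

*Proof of Theorem 1.* Assumption (A1) was established in Section 2.1, and (A2) at the start of this section. Propositions 3 and 2 give (A3) in cases (a) and (b), respectively. Theorem 2 applies. □

## 5. CONCLUSIONS

For the duct flows and schemes of Theorem 1, damped Newton steps and implicit time steps move a shock upstream by only a bounded number of cells per iteration. Raising the dissipation, moving the widened shock and lowering the dissipation again solves the same discrete equations in a logarithmic number of Newton steps. With banded linear solves, the work for a fixed upstream displacement falls from order $N^2$ to $O(N\log N)$. Theorem 2 extends this conclusion to other one-dimensional systems and schemes that satisfy the mesh-independent conditions (A1)–(A3).

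The constants $M_*$, $\nu_0$ and $\alpha$, and the threshold for $\kappa_0$, are not computed here. We have not bounded the number of inner GMRES iterations or shown that the logarithm is necessary. For Osher's scheme with strong shocks and no added dissipation, the result remains conditional on (A3). Sonic throats and curved shocks in several dimensions are outside the present analysis.
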